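# An Elementary Proof of the Guarantee for the Spectral Scan Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral scan statistic tests whether a noisy signal on a graph is constant or jumps across a sparse cut. Sharpnack, Rinaldo and Singh bounded it under both hypotheses, using an estimate for the expected supremum of a Gaussian process and the Gaussian concentration theorem. We give a proof that needs neither. It consists of the Cauchy–Schwarz inequality, a one-dimensional Gaussian integral and Markov's inequality. The resulting bound is slightly stronger than the original, and it holds with the same constants for sub-Gaussian noise. An example shows that these constants cannot be lowered.

## 1 Introduction

Suppose that one noisy measurement is taken at each vertex of a graph, and that we must decide whether the mean changes across some cut of small size. The generalized likelihood ratio test searches over all such cuts. Sharpnack, Rinaldo and Singh (2012), henceforth SRS, relaxed this search to a tractable program, whose value $\hat s$ is the spectral scan statistic (SSS).

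Their main theorem concerns a graph with Laplacian eigenvalues $\lambda_i$, cut sparsity $\rho$, noise variance $\sigma^2$ and signal strength $\eta$. It asserts that each of the following holds with probability at least $1-\delta$:

$$
\text{under the null,}\qquad \hat s\le\Bigg(\sqrt{2\sigma^2\sum_{i>1}\min\{1,\rho/\lambda_i\}}+\sqrt{2\sigma^2\log\frac2\delta}\Bigg)^2; \tag{1}
$$

$$
\text{under the alternative,}\qquad \hat s\ge\Bigg(\eta-\sqrt{2\sigma^2\log\frac2\delta}\Bigg)_+^2 . \tag{2}
$$

The positive part in (2) is not printed in SRS, but it has to be understood. Without it, the right side would tend to infinity as $\delta\to0$, although $\hat s$ is finite.

The substance of the theorem is (1). The known proof first bounds the mean of $\sqrt{\hat s}$ and then controls its fluctuations by concentration of measure. In this note we bound the tail directly. We dominate $\hat s$ by a weighted sum of squares whose *weights depend on the confidence level*, and for that sum Markov's inequality already gives the required constants.

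**Contributions.** (i) We prove (1) and (2), for every connected weighted graph, without any result on Gaussian processes, concentration of measure or $\chi^2$ tails. The whole proof is Proposition 2 and Theorem 3. (ii) The proof replaces $\min\{1,\rho/\lambda_i\}$ by the smaller $\rho/(\rho+\lambda_i)$, and $\log(2/\delta)$ by $\log(1/\delta)$. (iii) As complements, we extend the bounds to sub-Gaussian noise and show that the constants in the null bound are optimal.

**Related Work.** SRS split the spectrum at $\rho$ and enclose the feasible set of the SSS in a fixed ellipsoid. They bound the expected supremum over this ellipsoid by a result from Talagrand (2005), and conclude with the concentration theorem of Borell (1975) and Cirel'son, Ibragimov and Sudakov (1976). It is well known that the expectation bound needs only Cauchy–Schwarz (see, e.g., Zhivotovskiy, 2021, Section 2.1). With that substitution, theirs is the simplest proof of (1) that we know of. It still rests on Gaussian concentration with its sharp constant.

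In later work, Sharpnack, Rinaldo and Singh (2013, Proposition 8) compare $\hat s$, within a factor of two, to a fixed quadratic form, which they analyze by a $\chi^2$ tail inequality. That route avoids the concentration theorem, but it cannot give (1), as we explain at the end of Section 3.

The tools that we use are standard. Merging two constraints with multipliers is weak Lagrangian duality, and SRS remark on a dual form of their statistic. The exponential moment that we compute is the fixed-design case of the one behind the method of mixtures (de la Peña, Klass and Lai, 2007; Abbasi-Yadkori, Pál and Szepesvári, 2011). Related Gaussian calculations with a tuning parameter are applied to ellipsoids by Zhivotovskiy (2021), Mourtada (2023, Section 7.1) and Pathak and Zhivotovskiy (2026). The passage to sub-Gaussian noise uses the device of Hsu, Kakade and Zhang (2012). What we add is a choice of weights for which these tools yield the full theorem in a few lines.

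### 1.1 Problem Setup

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and positive edge weights $W_{vw}$. We observe

$$
y=\beta+\epsilon,\qquad \beta\in\mathbb R^V,\qquad \epsilon\sim N(0,\sigma^2I_n).
$$

For $C\subset V$, write $\bar C=V\setminus C$, and let $|\partial C|$ be the total weight of the edges between $C$ and $\bar C$. Given $\rho>0$, the admissible clusters are

$$
\mathcal C(\rho)=\Big\{C:\ \emptyset\ne C\subsetneq V,\ \ \frac{n\,|\partial C|}{|C||\bar C|}\le\rho\Big\}.
$$

Let $\bar\beta=(\mathbf 1^\top\beta/n)\mathbf 1$ and fix $\eta>0$. With $\mu,\gamma\in\mathbb R$ unknown, the hypotheses are

$$
H_0:\ \beta=\mu\mathbf 1,\qquad\qquad H_1:\ \beta=\mu\mathbf 1+\gamma\mathbf 1_C,\quad C\in\mathcal C(\rho),\quad \|\beta-\bar\beta\|\ge\eta .
$$

**Definition 1.** Along a sequence of such problems, a test *asymptotically distinguishes* $H_0$ from $H_1$ if its worst-case error probabilities of both types tend to zero.

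**Notation.** The Laplacian $L$ is the symmetric matrix with $x^\top Lx=\sum_{\{v,w\}\in E}W_{vw}(x_v-x_w)^2$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $u_1=\mathbf 1/\sqrt n,\,u_2,\dots,u_n$. We write $a_+=\max\{a,0\}$ and

$$
D=\sum_{i>1}\frac{\rho}{\rho+\lambda_i},\qquad S=\sum_{i>1}\min\{1,\rho/\lambda_i\}.
$$

Comparing terms gives $0<D\le S\le 2D$.

## 2 Methods

The spectral scan statistic is

$$
\hat s=\sup_{x\in\mathcal X}(x^\top y)^2,\qquad \mathcal X=\{x\in\mathbb R^n:\ x^\top Lx\le\rho,\ \|x\|\le1,\ x^\top\mathbf 1=0\}.
$$

SRS center $y$ first, which makes no difference because $x^\top\mathbf 1=0$. We begin with a family of deterministic upper bounds.

**Proposition 2.** *For $r>0$, let*

$$
b_i=r\Big(1+\frac{\lambda_i}{\rho}\Big),\qquad Q=\sum_{i>1}\frac{(u_i^\top y)^2}{1+b_i}.
$$

*Then $\hat s\le(1+2r)\,Q$.*

*Proof.* Any $x\in\mathcal X$ has the form $\sum_{i>1}z_iu_i$. By Cauchy–Schwarz,

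$$
(x^\top y)^2\le Q\sum_{i>1}(1+b_i)z_i^2=Q\Big((1+r)\|x\|^2+\frac r\rho\,x^\top Lx\Big)\le(1+2r)\,Q.\qquad\blacksquare
$$

## 3 Theoretical Analysis

Since $D\le S$ and $\log(1/\delta)\le\log(2/\delta)$, the next theorem contains (1) and (2).

**Theorem 3.** *Let $\delta\in(0,1)$ and $t=\log(1/\delta)$. Under $H_0$, with probability at least $1-\delta$,*

$$
\hat s\le\big(\sqrt{2\sigma^2D}+\sqrt{2\sigma^2t}\big)^2 .
$$

*Under $H_1$, with probability at least $1-\delta$,*

$$
\hat s\ge\big(\eta-\sqrt{2\sigma^2t}\big)_+^2 .
$$

*Proof.* By rescaling we may take $\sigma=1$.

*The null.* The variables $u_i^\top y$, $i>1$, are independent standard normals. For a standard normal $\xi$ and any $b>0$,

$$
\mathbb E\exp\Big(\frac{\xi^2}{2(1+b)}\Big)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(-\frac{b\,z^2}{2(1+b)}\Big)dz=\sqrt{1+\frac1b}\le e^{1/(2b)}. \tag{3}
$$

Since $\sum_{i>1}1/b_i=D/r$, multiplying these bounds gives $\mathbb Ee^{Q/2}\le e^{D/(2r)}$. By Markov's inequality, $Q\le D/r+2t$ with probability at least $1-e^{-t}=1-\delta$. Take $r=\frac12\sqrt{D/t}$. On this event, Proposition 2 gives

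$$
\hat s\le(1+2r)\Big(\frac Dr+2t\Big)=2D+4\sqrt{Dt}+2t=\big(\sqrt{2D}+\sqrt{2t}\big)^2 .
$$

*The alternative.* As in SRS, we evaluate at the unit vector $x=(\beta-\bar\beta)/\|\beta-\bar\beta\|$, which is orthogonal to $\mathbf 1$. We have $\|\beta-\bar\beta\|^2=\gamma^2|C||\bar C|/n$ and $(\beta-\bar\beta)^\top L(\beta-\bar\beta)=\gamma^2|\partial C|$. Hence $x^\top Lx\le\rho$, so $x\in\mathcal X$ and

$$
\sqrt{\hat s}\ge x^\top y=\|\beta-\bar\beta\|+x^\top\epsilon\ge\eta+x^\top\epsilon .
$$

With $a=\sqrt{2t}$, Markov's inequality gives

$$
\mathbb P(x^\top\epsilon<-a)\le e^{-a^2}\,\mathbb Ee^{-a\,x^\top\epsilon}\le e^{-a^2/2}=\delta.\qquad\blacksquare
$$

This completes the proof of the main theorem. The detection condition of SRS follows at once.

**Corollary 4.** *Suppose that $\mathcal C(\rho)\neq\emptyset$ and $\eta/(\sigma\sqrt S)\to\infty$. Then the test that rejects when $\hat s>\eta^2/4$ asymptotically distinguishes $H_0$ from $H_1$.*

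*Proof.* We have just seen that a cluster in $\mathcal C(\rho)$ yields a unit vector in $\mathcal X$. Hence $\lambda_2\le\rho$ and $S\ge1$, so $t=\eta^2/(32\sigma^2)\to\infty$. For this $t$ we have $\sqrt{2\sigma^2t}=\eta/4$, and eventually $\sqrt{2\sigma^2D}\le\eta/4$. Theorem 3 then gives $\hat s\le\eta^2/4$ under $H_0$ and $\hat s\ge9\eta^2/16$ under $H_1$, each with probability at least $1-e^{-t}$. $\blacksquare$

The proof of Theorem 3 uses the noise only through two exponential moments. This gives the following extension, proved in the appendix.

**Corollary 5.** *Theorem 3 holds for any noise vector that satisfies $\mathbb Ee^{h^\top\epsilon}\le e^{\sigma^2\|h\|^2/2}$ for all $h\in\mathbb R^n$. Its coordinates need not be independent.*

For comparison, the fixed ellipsoid of the earlier work gives

$$
\hat s\le 2\sum_{i>1}\min\{1,\rho/\lambda_i\}\,(u_i^\top y)^2 .
$$

If $\mathcal C(\rho)\ne\emptyset$, the right side is at least $2(u_2^\top y)^2$. Under $H_0$, the upper $\delta$-quantile of this variable is $(4+o(1))\sigma^2\log(1/\delta)$ as $\delta\to0$. The threshold in (1) is only $(2+o(1))\sigma^2\log(1/\delta)$, so no tail inequality for this majorant can prove (1). In our proof the factor $1+2r$ tends to one as $\delta\to0$, which is why a separate concentration step is unnecessary.

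## 4 A Specific Graph Model

We now check that the elementary argument loses nothing in either constant of the null bound. For the term $2\sigma^2t$, any graph with $\lambda_2\le\rho$ will do. There $\hat s\ge(u_2^\top y)^2$, and the upper $\delta$-quantile of the right side is $(2+o(1))\sigma^2t$ as $\delta\to0$.

For the term $2\sigma^2D$ we use a two-scale product graph, similar to the Kronecker graphs of SRS. Arrange $n=p^2$ vertices in a $p\times p$ array. Join any two vertices in the same row by an edge of weight $1$, and any two in the same column by an edge of weight $p^{-2}$. Take $\rho=1$. Each row has cut sparsity $1/p$, and so belongs to $\mathcal C(\rho)$.

**Corollary 6.** *For this graph, under $H_0$ with Gaussian noise, $\hat s/(\sigma^2D)\to2$ in probability as $p\to\infty$. The same holds with $S$ in place of $D$.*

The calculation is in the appendix.

## 5 Discussion

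The guarantee of SRS follows from one exponential moment of one quadratic form, provided that the form is chosen according to the confidence level. This removes the splitting of the spectrum, the bound on the expected supremum and the appeal to Gaussian concentration. Since $D\le S\le2D$, the detection rates that the theorem implies are unchanged. The optimality shown in Section 4 concerns the null bound for this statistic, and we make no claim that the resulting test is minimax optimal.

## 6 Appendix

Theorem 3 does not depend on anything in this appendix.

### 6.1 Proof in Section 3

*Proof of Corollary 5.* Take $\sigma=1$. The argument under $H_1$ applies as written. Under $H_0$ we have $u_i^\top y=u_i^\top\epsilon$ for $i>1$. Let $g_2,\dots,g_n$ be independent standard normals, independent of $\epsilon$, and put $h=\sum_{i>1}g_iu_i/\sqrt{1+b_i}$. Integrating $e^{h^\top\epsilon}$ in the two possible orders gives

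$$
\mathbb Ee^{Q/2}=\mathbb Ee^{h^\top\epsilon}\le\mathbb Ee^{\|h\|^2/2}=\prod_{i>1}\mathbb E\exp\Big(\frac{g_i^2}{2(1+b_i)}\Big)\le e^{D/(2r)},
$$

where the last step is (3). The rest of the proof is unchanged. $\blacksquare$

### 6.2 Proof in Section 4

*Proof of Corollary 6.* Take $\sigma=1$. The Laplacian is $p^{-2}M\otimes I_p+I_p\otimes M$, where $M=pI_p-\mathbf 1\mathbf 1^\top$. Its nonzero eigenvalues are $1/p$, $p$ and $p+1/p$, with multiplicities $p-1$, $p-1$ and $(p-1)^2$. Hence both $D$ and $S$ equal $(2+o(1))p$. Theorem 3 with $t=\sqrt p$ gives $\hat s\le(4+o(1))p$ with probability tending to one.

For the reverse inequality, let $y'$ and $y''$ be the projections of $y$ onto the eigenspaces of $1/p$ and $p+1/p$. They are almost surely nonzero. Put

$$
c=\frac{p-1}{p^2},\qquad x=\sqrt{1-c}\,\frac{y'}{\|y'\|}+\sqrt c\,\frac{y''}{\|y''\|}.
$$

Then $x^\top\mathbf 1=0$, $\|x\|=1$ and $x^\top Lx=1/p+cp=1$, so $x\in\mathcal X$. By the law of large numbers, $\|y'\|^2/p\to1$ and $\|y''\|^2/p^2\to1$ in probability. Therefore

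$$
\sqrt{\hat s}\ge x^\top y=\sqrt{1-c}\,\|y'\|+\sqrt c\,\|y''\|=(2+o_{\mathbb P}(1))\sqrt p.\qquad\blacksquare
$$
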